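# Complete Identification of Fairness Effects from Censored Data with Finite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal fairness analysis splits a survival gap between groups into direct, indirect and spurious effects. These effects are differences of conditional counterfactual probabilities, the protected attribute is usually binary, and the outcome is censored. The known complete identification algorithms are not designed for this setting, and they reject some effects that are identifiable. We solve the identification problem for arbitrary acyclic diagrams with hidden confounding, assuming known finite state spaces, discrete-time right censoring and positivity. The counterfactual model turns out to have global polynomial coordinates $(\eta,\zeta)$ in which the data determine exactly $\eta$. This gives a necessary and sufficient condition for identifying any rational function of counterfactual probabilities. It also shows that such a quantity is either identifiable or unidentified in almost every model. For group-specific effects along the edges leaving baseline attributes, none of which causes another, the condition becomes a polynomial-time graphical test when the event indicators have no children. With one binary attribute, the test extends to every linear contrast of these effects. When all covariates are measured at baseline, the graphical results also hold for a continuous event time and censoring time.

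## 1 Introduction

A difference in survival between two groups does not show how it arose. The protected attribute may act on the outcome directly, act through mediators, or share causes with it. Plečko [9] separates these contributions over time and finds that they have opposite signs in intensive care data. That analysis assumes one diagram, the standard fairness model (SFM). It names hidden confounding and time-varying covariates among its limitations.

An analyst who doubts the SFM needs to know which effects the data still determine in another diagram. General identification theory [2, 7, 16, 17] does not settle this, for three reasons. It assumes uncensored data. It treats one distribution at a time, although a difference can be identifiable when its terms are not. Finally, it does not use the number of values that a variable takes.

**Example 1 (A binary attribute under informative censoring).** Let $X$ be the attribute, $W$ a mediator, $T$ the event time and $C$ the censoring time. With further baseline covariates $Z_1,Z_2,L_1,L_2$, consider the diagram
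$$Z_1\to Z_2\to X\to W\to T,\qquad X\to T,\qquad X\leftrightarrow Z_1\leftrightarrow T,$$
$$L_1\to L_2\to C,\qquad T\leftrightarrow L_1\leftrightarrow C.$$
No set of covariates d-separates $T$ from $C$. Even without censoring, the criterion of [17] rejects $P(T_{x_1}>t\mid X=x_0)$, because a bidirected path joins $X$ to its child $T$. The rejection is correct if $X$ has three values. If $X$ is binary, the direct, indirect and spurious effects are all identifiable from the censored data.

Our contributions, all for finite covariate spaces and under positivity, are the following.

1. We construct coordinates that separate what censored data determine from what they leave free (Theorem 1).
2. We characterize the identifiable rational functions of counterfactual probabilities, and show that failure of identification is always generic (Theorem 2).
3. We give a polynomial-time graphical criterion for group-specific, edge-specific effects of baseline attributes (Theorem 3). For one binary attribute, we extend it to all linear contrasts (Theorem 4).
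4. We transfer the graphical results to continuous time with baseline covariates (Proposition 2), and determine which effects survive each added confounding edge in the SFM.

### 1.1 Related Work

The decomposition studied in [9] comes from [10, 19]. Identification through district factorization is due to Tian and Pearl [18]. Algorithms that take only the diagram as input exist for counterfactuals [2, 16], effects of treatment on the treated [17], and path-specific effects [7, 15]. It is well known that, for binary $X$, one can obtain $P(Y_1=y,X=0)$ as $P(Y_1=y)-P(Y=y,X=1)$ [8]. To our knowledge, the full reach of such identities has not been characterized. Treating censoring as a treatment goes back to Robins [13], and Røysland et al. [14] give sufficient graphical conditions in continuous time.

Response functions [1] turn discrete counterfactual problems into polynomial programs, which give bounds for a given data distribution [4, 20]. We describe the solution sets of the equality constraints in these programs.

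The closest work in method concerns nested Markov models [12]. Without censoring, our recoverable sets are their intrinsic sets, and $\eta$ is a version of the parametrization in [6]. Lemma 2 and Proposition 1 adapt Evans's analysis near the uniform distribution [5]. Our starting coordinates follow [3]. The idea of separating identified from unidentified parameters appears in [11] for instrumental variable models. What we add is such a separation for the whole counterfactual model of an arbitrary diagram, together with the completeness theorems that follow from it.

### 1.2 Preliminaries

**Models.** Let $G$ have nodes $V=\{1,\dots,n\}$ in temporal order, directed edges that point forward, and arbitrary bidirected edges. Write $[k]=\{1,\dots,k\}$. The variable $V_j$ takes values in a known set $\mathcal X_j=\{0,\dots,d_j-1\}$, with $d_j\ge2$.

A nonempty set is *connected* if it is connected by bidirected edges within it. The maximal connected subsets of $S$ are its *districts*, written $\operatorname{dis}(S)$. Two sets are *separated* if they are disjoint and no bidirected edge joins them.

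A *model* is a structural causal model $V_j\gets f_j(V_{\mathrm{pa}(j)},U_j)$ in which $U_S$ and $U_{S'}$ are independent whenever $S$ and $S'$ are separated. Its response functions $r_j=f_j(\cdot,U_j)$ form a random element $r$ of a finite set $\Omega$. Every counterfactual event, including nested and cross-world events, is a subset of $\Omega$.

**Censoring.** A set $R\subseteq V$ of binary *terminal nodes* holds the indicators of death, competing events and censoring at each time step. The observed *record* consists of $V_1,V_2,\dots$ up to and including the first terminal node equal to $1$. It is all of $V$ if there is no such node. Covariates may vary over time, and $R=\emptyset$ gives uncensored data.

Let $\mathcal X^0$ be the set of configurations $v$ with $v_R=0$. A model is *positive* if every $v\in\mathcal X^0$ has positive probability.

**Identification.** A *counterfactual quantity* is a ratio of two polynomials in finitely many expectations $\mathbb E f$, with $f:\Omega\to\mathbb R$, whose denominator does not vanish in all models. It is *identifiable* if any two positive models in which it is defined, and which have the same law of the record, give it the same value.

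**Coordinates.** Let $\langle f,g\rangle$ be the uniform average of $fg$ over $\Omega$. Let $\mathbb H_S$ be the span of the products $\prod_{j\in S}\chi_j(r_j)$ in which each $\chi_j$ has average zero. These spaces are mutually orthogonal, and the functions of $r_S$ form $\bigoplus_{S'\subseteq S}\mathbb H_{S'}$.

Let $p$ be the density of $r$ with respect to the uniform law, and $p_S$ its component in $\mathbb H_S$. The marginal density of $r_S$ is $\sum_{S'\subseteq S}p_{S'}$. The independence assumptions are therefore equivalent to $p_{S\cup S'}=p_Sp_{S'}$ for all separated $S,S'$. Writing $\theta_D=p_D$ for connected $D$, we obtain
$$p=\sum_{S\subseteq V}\theta^S,\qquad \mathbb Ef=\sum_{S\subseteq V}\langle f,\theta^S\rangle,\qquad\text{where }\ \theta^S=\prod_{D\in\operatorname{dis}(S)}\theta_D. \tag{1}$$
So models are indexed by the set $\Theta$ of those $\theta\in\bigoplus_{D\text{ connected}}\mathbb H_D\cong\mathbb R^N$ for which $p\ge0$.

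A model has *full support* if $p>0$. Such models are positive and form an open set containing $\theta=0$. The rest of $\Theta$ lies in the zero sets of finitely many nonzero polynomials, so it has Lebesgue measure zero.

## 2 Complete Identification – Arbitrary Counterfactual Quantities

We first list what can be computed from the record, and then show that nothing else can. All proofs are in the appendices.

**Step 1: Recovering district factors.** For $S\subseteq V$ and $v\in\mathcal X^0$, put
$$e_S^v(r)=\prod_{j\in S}\mathbb 1\{r_j(v_{\mathrm{pa}(j)})=v_j\},\qquad q_S(v)=\mathbb E\,e_S^v .$$

**Definition 1.** A node $j\in S$ is *removable* from $S$ if it is the last element of $S$, or if it is non-terminal and has no child in $S$. A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a removable node or passing to a district. A connected reachable set is *recoverable*. A set is *resolved* if all its districts are recoverable.

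For reachable $S$, the factor $q_S$ is computed from the record by sums and ratios (Lemma 1). A terminal node cannot be summed out unless it is last, since the record ends when it equals $1$.

**Step 2: Separating the free parameters.**

**Theorem 1 (Transparent Coordinates).** *There is a polynomial bijection $\theta\mapsto(\eta,\zeta)$ of $\mathbb R^N$, with polynomial inverse, such that:*

- *(a) each coordinate of $\eta$ is some $q_D(v)$, with $D$ recoverable and $v\in\mathcal X^0$;*
- *(b) two positive models have the same law of the record if and only if they have the same $\eta$.*

**Theorem 2 (Completeness).** *For a counterfactual quantity $\Psi$, the following are equivalent.*

- *(i) $\Psi$ is identifiable.*
- *(ii) $\Psi$ is identifiable among the models in some nonempty open subset of $\mathbb R^N$ contained in $\Theta$.*
- *(iii) $\Psi$ is a rational function of $\eta$ alone.*

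*When $\Psi=\mathbb Ef$, they are also equivalent to:*

- *(iv) $f$ is a linear combination of products $e_{D_1}^{v^1}\cdots e_{D_k}^{v^k}$, where $k\ge0$, the $D_i$ are pairwise separated recoverable sets, and $v^i\in\mathcal X^0$.*

*If these conditions fail, then for almost every $\theta\in\Theta$, the values of $\Psi$ in models with the same law of the record contain a nondegenerate interval.*

Condition (iv) is a linear system, and any solution gives an identification formula. For counterfactual probabilities, linearity is thus the only rule that has to be added to district factorization.

The theorem also shows that identification on an open set of models implies identification everywhere. Exceptional data distributions can be described as well.

**Corollary 1 (Identification at a Given Distribution).** *Write $\mathbb Ef=\sum_\alpha c_\alpha(\eta)\zeta^\alpha$. Fix a law of the record that is produced by some model with full support. Then $\mathbb Ef$ has the same value in all models producing this law if and only if $c_\alpha(\eta)=0$ for every $\alpha\ne0$.*

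Bidirected edges are often interpreted more narrowly, as independent hidden common causes. This does not change which quantities are identifiable.

**Proposition 1 (Hidden Common Causes).** *The models generated by independent private noises and one independent hidden variable per bidirected edge contain a neighborhood of $\theta=0$. Hence a counterfactual quantity is identifiable within this class if and only if it is identifiable.*

No efficient test covers all counterfactual events unless $\mathrm P=\mathrm{NP}$ (Remark 1 in Appendix A). The fairness effects do have one.

### 2.1 Causal Fairness in an Arbitrary Diagram

In this subsection, terminal nodes have no children, so they affect only what is recorded. The protected attributes $X_1,\dots,X_m$ are non-terminal nodes that precede all terminal nodes, and none is an ancestor of another.

Choose a nonempty set $Y\subseteq R$ of outcome nodes. Let $h(V_Y)$ be a function of the position of the first $1$ in $V_Y$, with $h(0,\dots,0,0)\ne h(0,\dots,0,1)$. For suitable $Y$, this covers survival to time $t$, restricted mean survival time, and cumulative incidence under competing risks.

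Every node counts as its own ancestor. Let $A$ be the set of ancestors of $Y$ in the graph with the attributes deleted. For $I\subseteq[m]$, put
$$A_I=A\cup\bigcup_{i\in I}\operatorname{An}(X_i).$$
A *labeling* $a$ assigns a value of $X_i$ to each edge from $X_i$ into $A$. Let $Y_a$ be the value of $V_Y$ when each such edge transmits its label. For a value $z$ of $X_I$, the target is
$$\psi(a\mid z)=\mathbb E[h(Y_a)\mid X_I=z].$$
We write $\psi(a)$ when $I=\emptyset$.

Call $i\in I$ *discordant* if $X_i$ has a child in its own district of $A_I$ and the edge to that child has a label other than $z_i$.

**Theorem 3 (Graphical Criterion).** *Under the assumptions of this subsection, $\psi(a\mid z)$ is identifiable if and only if both of the following hold.*

1. *$A_I$ is resolved, and edges from the same attribute into the same district of $A_I$ have the same label.*
2. *For every discordant $i$, the attribute $X_i$ is binary and $A_{I\setminus\{i\}}$ is resolved.*

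*These conditions can be checked in time polynomial in $n$.*

The label requirement in condition 1 is the recanting district condition of [15]. Condition 2 states exactly when a binary attribute helps.

Now take one binary attribute $X$. Write $\psi(x_y,x_w\mid x_z)$ for the target with label $x_y$ on edges into $Y$, label $x_w$ on the other edges, and $z=x_z$. The total variation and the three effects of [9] are
$$\begin{aligned}
\mathrm{TV}&=\psi(1,1\mid1)-\psi(0,0\mid0), & x\text{-DE}&=\psi(1,0\mid0)-\psi(0,0\mid0),\\
x\text{-IE}&=\psi(1,0\mid0)-\psi(1,1\mid0), & x\text{-SE}&=\psi(1,1\mid0)-\psi(1,1\mid1).
\end{aligned}$$
The next result shows that unidentified parts cancel in such contrasts only when terms coincide in every model.

**Theorem 4 (Contrasts).** *Under the same assumptions, let $X$ be a single binary attribute. Let $L=\sum_{a,z}c_{a,z}\,\psi(a\mid z)$, where the sum is over distinct pairs $(a,z)$ and the coefficients are real constants.*

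- *(a) If $A$ and $\operatorname{An}(X)$ are not separated, then $L$ is identifiable if and only if every $\psi(a\mid z)$ with $c_{a,z}\neq0$ is identifiable.*
- *(b) If they are separated, then $\psi(a\mid z)=\psi(a)$. In that case $L$ is identifiable if and only if every $\psi(a)$ with $c_{a,0}+c_{a,1}\ne0$ is identifiable.*

### 2.2 Causal Fairness in Continuous Time

Suppose that all covariates are finite-valued and measured at baseline, and that $T$ and $C$ are childless nodes with values in $(0,\infty)$. We observe the covariates, $M=\min(T,C)$ and $\delta=\mathbb 1\{T\le C\}$. Fix $t>0$. Positivity now means that every covariate value occurs together with $M>t$ with positive probability.

**Proposition 2 (Continuous Event Times).** *In this setting, Theorems 3 and 4 hold for $\psi(a\mid z)=P(T_a>t\mid X_I=z)$. The graphical conditions are evaluated with $Y=\{T\}$ and with $C,T$ as terminal nodes, placed in this order after the covariates.*

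The procedure in [9] first corrects for censoring and then identifies the effects. In a general diagram the two steps have to be interleaved. The Kaplan–Meier formula is applied at the move where $T$ and $C$ first fall into different districts.

## 3 Case Study – The Assumptions of the Standard Fairness Model

The SFM has the edges $X\leftrightarrow Z$, $X\to W$ and $Z\to W$, and edges from each of $X,Z,W$ to both $T$ and $C$. Here $A=\{Z,W,T\}$, which is not separated from $\operatorname{An}(X)=\{X\}$. Adding one bidirected edge and applying Proposition 2 gives the following.

| Added edge | $\psi(x_y,x_w\mid x_z)$ is identifiable | TV | $x$-DE | $x$-IE | $x$-SE |
|---|---|---|---|---|---|
| $X\leftrightarrow C$, $Z\leftrightarrow C$ or $W\leftrightarrow C$ | always | yes | yes | yes | yes |
| $X\leftrightarrow W$ or $Z\leftrightarrow W$ | iff $x_w=x_z$ | yes | yes | no | no |
| $W\leftrightarrow T$ | iff $x_y=x_w$ | yes | no | no | yes |
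| $X\leftrightarrow T$ or $Z\leftrightarrow T$ | iff $x_y=x_z$ | yes | no | no | no |
| $T\leftrightarrow C$ | never | no | no | no | no |

Two possible confounders are raised in [9]. Genetic confounding of $X$ and $W$ would leave the direct effect identifiable. Geographic remoteness acting on $X$, $W$ and $T$ would leave none of the three effects identifiable.

**Example 1 (continued).** The district of $T$ is $\{Z_1,X,L_1,C,T\}$. Deleting $L_1$ and passing to a district gives $D=\{Z_1,X,T\}$. Deleting $Z_1$ and passing to a district then gives $\{T\}$. Hence both $A=\{W,T\}$ and $A\cup\operatorname{An}(X)$ are resolved. For binary $X$, all eight quantities $\psi(x_y,x_w\mid x_z)$ are therefore identifiable. For instance,
$$\psi(1,0\mid0)=\sum_w\frac{P(w\mid X=0)}{P(X=0)}\Big[q_{\{T\}}(x{=}1,w)-\sum_{z_1,z_2}P(z_2\mid z_1)\,q_D(z_1,z_2,x{=}1,w)\Big].$$
If we add $Z_1\leftrightarrow C$, then $\{T\}$ stays recoverable but $D$ does not. Every population-level quantity $\psi(a)$ is then identifiable, while the crude disparity TV is not.

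**Limitations & Future Work.** Covariates are finite-valued throughout, and time-varying covariates are treated only in discrete time. The linear system in Theorem 2 has one equation per element of $\Omega$, so it is practical only for small diagrams. We do not treat estimation, or further restrictions such as monotonicity or a copula.

## A Proofs of the General Results

For recoverable $D$, let $\operatorname{sk}(D)$ be the set of non-terminal nodes of $D$ with no child in $D$. Put $\mathrm{pa}(D)=\bigcup_{j\in D}\mathrm{pa}(j)$. The function $e_D^v$ depends on $v$ only through its restriction to $D\cup\mathrm{pa}(D)$. Let $\mathcal V_D$ be the set of such restrictions of those $v\in\mathcal X^0$ that have $v_j\neq0$ for all $j\in\operatorname{sk}(D)$. Define
$$\eta=\big(q_D(v):D\text{ recoverable},\ v\in\mathcal V_D\big).$$

**Lemma 1.** *Among positive models, $\eta$ and the law of the record determine each other. They also determine $q_S$ for every reachable $S$.*

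*Proof.* For $v\in\mathcal X^0$, the record begins with $v_{[k]}$ with probability $q_{[k]}(v)$. For $k\in R$, it equals $(v_{[k-1]},1)$ with probability $q_{[k-1]}(v)-q_{[k]}(v)$. So the law of the record is equivalent to the family $(q_{[k]})_k$.

We show by induction along the moves that this family determines $q_{S\cap[k]}$ for all reachable $S$ and all $k$. Positivity gives $q_S\ge q_V>0$ for every $S$.

- If the last node $j$ is deleted, then $(S\setminus j)\cap[k]=S\cap[\min(k,j-1)]$.
- If a non-terminal node $j$ with no child in $S$ is deleted, then $q_{(S\setminus j)\cap[k]}=\sum_{v_j}q_{S\cap[k]}$ for $k\geq j$. For $k<j$ nothing changes.
- If $D$ is a district of $S$, then $q_{S\cap[j]}=q_{D\cap[j]}\,q_{(S\setminus D)\cap[j]}$ by independence. Hence
$$q_{D\cap[k]}=\prod_{j\in D\cap[k]}\frac{q_{S\cap[j]}}{q_{S\cap[j-1]}}.$$

Conversely, we claim that $q_S(v)$ is a polynomial in $\eta$ for every reachable $S$. Use induction on $|S|$, starting from $q_\emptyset=1$. If $S$ is not connected, then $q_S$ is the product of the factors of its districts, which are smaller reachable sets. If $S$ is connected and $v_j=0$ for some $j\in\operatorname{sk}(S)$, then
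$$q_S(v)=q_{S\setminus j}(v)-\sum_{b\ne0}q_S(v_{-j},b).$$
Repeating this leaves only coordinates of $\eta$ and factors of smaller reachable sets. Since every $[k]$ is reachable, $\eta$ determines the law of the record. ∎

**Probes.** For a node $j$, a parent configuration $\pi$ and distinct values $b,b'\in\mathcal X_j$, define
$$\varphi_j^{\pi,b,b'}(r_j)=d_j\big(\mathbb 1\{r_j(\pi)=b\}-\mathbb 1\{r_j(\pi)=b'\}\big).$$
Under the uniform law, the values of $r_j$ at different inputs are independent and uniform. So a probe has average zero, and
$$\big\langle\mathbb 1\{r_j(\pi')=c\},\ \varphi_j^{\pi,b,b'}\big\rangle=\mathbb 1\{\pi'=\pi\}\big(\mathbb 1\{c=b\}-\mathbb 1\{c=b'\}\big). \tag{2}$$
A product of probes, one for each node of $S$, lies in $\mathbb H_S$.

**Lemma 2.** *For recoverable $D$, the projections onto $\mathbb H_D$ of the functions $e_D^v$, $v\in\mathcal V_D$, are linearly independent.*

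*Proof.* Fix $u\in\mathcal V_D$. At each $j\in D$, take the probe with $\pi=u_{\mathrm{pa}(j)}$ and $b=u_j$. Take $b'=0$ if $j\in\operatorname{sk}(D)$, and any $b'\neq u_j$ otherwise. Let $\varphi^u\in\mathbb H_D$ be the product of these probes. By (2), $\langle e_D^u,\varphi^u\rangle=1$.

Suppose that $v\in\mathcal V_D$ and $\langle e_D^v,\varphi^u\rangle\ne0$. By (2), $v=u$ on $\mathrm{pa}(D)$. On terminal nodes, both are zero. Every remaining node $j\in D$ lies in $\operatorname{sk}(D)$. There (2) gives $v_j\in\{u_j,0\}$, and $v_j\ne0$ by the definition of $\mathcal V_D$. So $v=u$, and the $\varphi^u$ form a dual family. ∎

For connected $D$, call $\varphi\in\mathbb H_D$ *invisible* if $D$ is not recoverable, or if $\varphi$ is orthogonal to $e_D^v$ for all $v\in\mathcal V_D$.

**Proof of Theorem 1.** For each connected $D$, let $\mathcal B_D$ consist of a basis of the invisible subspace of $\mathbb H_D$ and, if $D$ is recoverable, the functions $e_D^v$ with $v\in\mathcal V_D$. By Lemma 2, the projections of $\mathcal B_D$ onto $\mathbb H_D$ form a basis of $\mathbb H_D$. Let $\zeta$ list the expectations of the invisible basis elements. Then $(\eta,\zeta)$ lists $\mathbb Eb$ for all $b\in\bigcup_D\mathcal B_D$.

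Each $b\in\mathcal B_D$ is a function of $r_D$, so (1) gives
$$\mathbb Eb=\langle b,\theta_D\rangle+\sum_{S\subsetneq D}\langle b,\theta^S\rangle. \tag{3}$$
Thus the block $(\mathbb Eb)_{b\in\mathcal B_D}$ is a fixed invertible linear function of $\theta_D$, plus a polynomial in the $\theta_{D'}$ with $D'\subsetneq D$. Solving in order of increasing $|D|$ gives a polynomial inverse on all of $\mathbb R^N$. Part (a) holds by construction, and part (b) is Lemma 1. ∎

**Proof of Theorem 2.** By (1) and Theorem 1, $\Psi$ is a rational function of $(\eta,\zeta)$. Clearly (i) implies (ii).

Assume (ii). The open set contains a box in the coordinates $(\eta,\zeta)$ on which all models have full support and $\Psi$ is defined. By Theorem 1(b), the derivatives of $\Psi$ in $\zeta$ vanish on this box. They are rational, so they vanish identically. This gives (iii).

Assume (iii), and write $\Psi=P(\eta)/Q(\eta)$ in lowest terms. Then $Q$ divides the original denominator of $\Psi$, so this formula is valid wherever $\Psi$ is defined. Theorem 1(b) gives (i).

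Now let $\Psi=\mathbb Ef$. Independence and Lemma 1 show that (iv) implies (i). For the converse, take a set $S$ with districts $D_1,\dots,D_k$, and consider the products $b_1\cdots b_k$ with $b_i\in\mathcal B_{D_i}$. They are functions of $r_S$, and their projections form a basis of $\mathbb H_S=\bigotimes_i\mathbb H_{D_i}$. As $S$ varies, they therefore form a basis of all functions on $\Omega$. Their expectations $\prod_i\mathbb Eb_i$ are distinct monomials in $(\eta,\zeta)$. Under (iii), the expansion of $f$ in this basis contains no product with an invisible factor. This is (iv).

Finally, if (iii) fails, some $\partial\Psi/\partial\zeta_i$ is a nonzero rational function. For almost every $\theta\in\Theta$, the model has full support, $\Psi$ is defined, and this derivative is nonzero. Small changes of $\zeta_i$ then preserve full support and the law of the record, and move $\Psi$ through an interval. ∎

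**Proof of Corollary 1.** All models producing the given law are positive and share $\eta$. Their values of $\zeta$ include a nonempty open set, by the full support assumption. A polynomial in $\zeta$ is constant on such a set exactly when its nonconstant coefficients vanish. ∎

**Proof of Proposition 1.** For each connected $D$, choose a basis of $\mathbb H_D$ made of products $\chi=\prod_{j\in D}\chi_j$ of functions with average zero. Call $D$ the support of $\chi$. For each $\chi$, choose a bidirected spanning tree of its support, and place independent uniform signs $\varepsilon_{\chi,e}$ on the edges $e$ of this tree. The hidden variable of an edge is the list of all signs placed on it.

Given the signs, draw the $r_j$ independently, with densities
$$1+\sum_{\chi:\ j\in\operatorname{supp}\chi}\kappa_{\chi,j}\,\chi_j(r_j)\prod_{e\ni j}\varepsilon_{\chi,e}.$$
These are positive when the constants $\kappa_{\chi,j}$ are small. Every small vector $s=(s_\chi)$ can be written as $s_\chi=\prod_j\kappa_{\chi,j}$ with small constants.

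Multiply the densities and average over the signs. A term survives only if each $\chi$ is selected at all nodes of its tree or at none. So $p$ is the sum of $\prod s_\chi\chi$ over all families of $\chi$ with pairwise disjoint supports. Hence $\theta$ is a polynomial in $s$, and
$$\theta_D=\sum_{\operatorname{supp}\chi=D}s_\chi\chi+O(|s|^2).$$
The inverse function theorem gives a neighborhood of $0$. The last claim follows from Theorem 2(ii). ∎

**Remark 1 (Arbitrary events are hard).** Given an undirected graph with at least two edges, take the unconfounded, uncensored diagram $V_1\to V_2\to V_4\leftarrow V_3$. Let $V_1$ range over its vertices and $V_3$ over its edges. Let $V_2$ have three values and $V_4$ two. Consider the event that, for every edge $e=(u,u')$, the variable $V_4$ equals $0$ under $do(V_1=u,V_3=e)$ and equals $1$ under $do(V_1=u',V_3=e)$.

The event requires $r_2$ to be a proper 3-coloring, and it is nonempty whenever such a coloring exists. If none exists, its probability is identifiable and equals zero. Otherwise its probability is positive under the uniform law, and zero if $r_2$ is replaced by a uniformly chosen constant function. These two models have the same observed law. So deciding identifiability is coNP-hard.

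## B Proofs of the Graphical Criteria

**Lemma 3.**

- *(a) Recoverability can be decided in polynomial time.*
- *(b) An intersection of resolved sets is resolved.*
- *(c) Let $S$ be resolved and $S'\subseteq S$. Suppose that no node of $S\setminus S'$ has a child in $S'$, and that every terminal node of $S\setminus S'$ comes after all nodes of $S'$. Then $S'$ is resolved.*

*Proof.* (a) Given a connected $D$, start from $V$. Pass to the district containing $D$, or delete a removable node outside $D$, until neither move changes the set. The result $D^*$ is connected and reachable, and is found in polynomial time.

We claim that every reachable set containing $D$ contains $D^*$. Follow the sequence of moves that produces it. Passing to a district keeps $D^*$, since $D^*$ is connected and contains $D$. A deleted node lies outside $D$. If it lay in $D^*$, it would be removable from $D^*$, which is impossible. This proves the claim, so $D$ is recoverable exactly when $D^*=D$.

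(b) Let $S$ and $S'$ be resolved, and let $D$ be a district of $S\cap S'$. It lies in a district of $S$ and in a district of $S'$, both reachable. So $D^*\subseteq S\cap S'$. Since $D^*$ is connected, $D^*=D$.

(c) Delete the nodes of $S\setminus S'$ in decreasing order. Each is removable from the current set, and hence from its district in that set. So each deletion leaves a resolved set. ∎

### B.1 Leading terms

Give every coordinate of $\theta_D$ the *weight* $|D|$. The weight of a monomial is the sum of the weights of its factors. Its *type* is the multiset of the sets $D$ that index its factors. The *top part* of a nonzero polynomial is its part of largest weight.

By (1), if $f$ is a function of $r_S$, then $\mathbb Ef$ has no monomial of weight above $|S|$. Its part of weight $|S|$ is $\langle f,\theta^S\rangle$, which has type $\operatorname{dis}(S)$.

**Lemma 4.** *Let $\Psi$ be an identifiable polynomial in $\theta$ with no monomial of weight above $k$. Suppose that its component of some type of weight $k$ is $w\,\langle f,\theta^S\rangle$, where $w$ is the top part of a nonzero identifiable polynomial ($w=1$ is allowed). Then*
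$$\Big\langle f,\prod_{D\in\operatorname{dis}(S)}\varphi_D\Big\rangle=0$$
*whenever each $\varphi_D\in\mathbb H_D$ and at least one of them is invisible.*

*Proof.* Let $\varphi_{D_0}$ be invisible, and let $\partial$ denote the derivative with respect to $\theta_{D_0}$ in this direction.

By (3), each coordinate $q_D(v)$ of $\eta$ is the linear form $\langle e_D^v,\theta_D\rangle$ plus terms of lower weight. These forms are linearly independent by Lemma 2, hence algebraically independent. It follows that the top part of any polynomial in $\eta$ is a polynomial in these forms. Each form is annihilated by $\partial$.

By Theorem 2, identifiable polynomials are polynomials in $\eta$. So $\partial$ annihilates both $w$ and the weight-$k$ part of $\Psi$. Since $\partial$ removes one copy of $D_0$ from a type, derivatives of components of different types cannot cancel. Hence $w\,\partial\langle f,\theta^S\rangle=0$, and so $\partial\langle f,\theta^S\rangle=0$. Evaluating this identity at $\theta_D=\varphi_D$ gives the claim. ∎

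### B.2 Proof of Theorem 3

Put $F_{a,I,z}=h(Y_a)\,\mathbb 1\{X_I=z\}$, which is a function of $r_{A_I}$. The attributes are always recorded, so $P(X_I=z)$ is identifiable and positive. It suffices to study $\mathbb EF_{a,I,z}$.

For $y\in Y$, let $Y^y=Y\cap[y]$, and define $A_I^y$ from $Y^y$ as $A_I$ is defined from $Y$. We can write
$$h=\gamma_0+\sum_{y\in Y}\gamma_y\,\mathbb 1\{V_{Y^y}=0\}.$$
The coefficient $\gamma$ of the last node of $Y$ is $h(0,\dots,0,0)-h(0,\dots,0,1)\neq0$. Recursive substitution gives
$$\mathbb 1\{Y^y_a=0,\ X_I=z\}=\sum_v\ \prod_{j\in A^y_I}\mathbb 1\{r_j(v^a_{\mathrm{pa}(j)})=v_j\}. \tag{4}$$
Here $v$ ranges over the configurations of $A_I^y$ with $v_{Y^y}=0$ and $v_{X_I}=z$. The input $v^a_{\mathrm{pa}(j)}$ takes attribute values from the labels and all other values from $v$. No ancestor of an attribute is a child of an attribute, so the labels do not affect the event $X_I=z$.

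**Step 1: Condition 1 suffices when no index is discordant.** The set $A_I^y$ lies in $[y]$ and contains all non-attribute parents of its nodes. It also contains all attributes of $A_I$ and all terminal nodes of $A_I\cap[y]$. By Lemma 3(c), it is resolved.

Group the product in (4) by the districts $D$ of $A_I^y$, each of which lies in a district of $A_I$. The edges from any $X_i$ into $D$ share one label, and this label is $z_i$ if $X_i\in D$. So each group equals $e_D^u$ for some $u\in\mathcal X^0$. By Theorem 2(iv), $\mathbb EF_{a,I,z}$ is identifiable.

**Step 2: Probes for the target.** For $j\in A_I$, let the input $\pi_j$ equal the labels of $a$ at attribute parents and $0$ at all other parents. Let $\varphi_j$ be the probe at $\pi_j$ with $(b,b')=(0,1)$ if $j$ is not an attribute. For $j=X_i$, take $(b,b')=(z_i,z_i')$ with any $z_i'\ne z_i$. Write $\varphi_S=\prod_{j\in S}\varphi_j$. We claim that, for every labeling $a'$,
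$$\langle F_{a',I,z},\ \varphi_{A_I}\rangle=\gamma\,\mathbb 1\{a'=a\}. \tag{5}$$
Only the term of $h$ with coefficient $\gamma$ depends on the last node of $Y$, so the other terms contribute zero. Apply (2) to the expansion (4) of that term. Every non-attribute node of $A_I\setminus Y$ has a child in $A_I$, which forces its value to be $0$. One summand remains, and it contributes $1$ if $a'=a$ and $0$ otherwise. This proves (5).

For a district $D$ of $A_I$, the function $\varphi_D$ is invisible in each of these cases:

- $D$ is not recoverable;
- two edges from one attribute into $D$ have different labels;
- $X_i\in D$, and some edge from $X_i$ into $D$ has a label outside $\{z_i,z_i'\}$.

In the last two cases, (2) gives $\langle e_D^v,\varphi_D\rangle=0$ for every $v$, because no single value of the attribute meets all the requirements.

Suppose that condition 1 fails, or that a discordant attribute has at least three values. Then one of these cases occurs, after a suitable choice of $z_i'$. By (5) and Lemma 4, $\mathbb EF_{a,I,z}$ is not identifiable.

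**Step 3: Binary discordant attributes.** It remains to treat the case where condition 1 holds and all discordant attributes are binary. Let $\Delta$ be the set of discordant indices. Put $z_i^*=1-z_i$ for $i\in\Delta$ and $z_i^*=z_i$ otherwise. Expanding $\mathbb 1\{X_i=z_i\}=1-\mathbb 1\{X_i=z_i^*\}$ for each $i\in\Delta$ gives
$$F_{a,I,z}=\sum_{I\setminus\Delta\ \subseteq\ I'\ \subseteq\ I}(-1)^{|I'\cap\Delta|}\,F_{a,I',z^*_{I'}}. \tag{6}$$
Each district of $A_{I'}$ lies in a district of $A_I$. So every term of (6) meets the label requirement of condition 1 and has no discordant index. By Step 1, its expectation is identifiable if $A_{I'}$ is resolved.

Subtract these identifiable terms. If any terms remain, choose one with $|A_{I'}|$ largest. The sets $A_{I'}$ contain different attributes, so their types $\operatorname{dis}(A_{I'})$ are distinct. In the expectation of the remainder, the component of the chosen type is therefore $\pm\langle F_{a,I',z^*_{I'}},\theta^{A_{I'}}\rangle$. Since $A_{I'}$ has a district that is not recoverable, (5) and Lemma 4 show that the remainder is not identifiable.

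So the target is identifiable exactly when every $A_{I'}$ in (6) is resolved. This includes condition 2.

Conversely, assume condition 2 and take $I'\neq I$ in (6). The set $S=\bigcap_{i\in I\setminus I'}A_{I\setminus\{i\}}$ is resolved by Lemma 3(b). It contains $A_{I'}$ and has the same attributes and terminal nodes. Since $A_{I'}$ contains all non-attribute parents of its nodes, Lemma 3(c) shows that it is resolved.

The running time follows from Lemma 3(a). ∎

### B.3 Proof of Theorem 4

Put $B=\operatorname{An}(X)$ and $A^+=A\cup B$. Define the polynomials
$$p_z=P(X=z),\qquad \mu_a=\psi(a),\qquad J_{a,z}=p_z\,\psi(a\mid z).$$
Then $J_{a,0}+J_{a,1}=\mu_a$. Say that $a$ *fits* $A$, or fits $A^+$, if condition 1 of Theorem 3 holds for that set.

**(a)** Consider four kinds of polynomials:

| Kind | Included when | Type of the top part | Weight |
|---|---|---|---|
| $\mu_a$ | $a$ does not fit $A$ | $\operatorname{dis}A$ | $\lvert A\rvert$ |
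| $J_{a,0}$ | $a$ does not fit $A^+$ | $\operatorname{dis}A^+$ | $\lvert A^+\rvert$ |
| $p_0\mu_a$ | $a$ does not fit $A$ | $\operatorname{dis}A+\operatorname{dis}B$ | $\lvert A\rvert+\lvert B\rvert$ |
| $p_0J_{a,0}$ | $a$ does not fit $A^+$ | $\operatorname{dis}A^++\operatorname{dis}B$ | $\lvert A^+\rvert+\lvert B\rvert$ |

Here $+$ between types denotes the sum of multisets. The top part of $p_0$ is $\langle\mathbb 1\{X=0\},\theta^B\rangle$. It is nonzero by the calculation that proves (5), applied to $B$.

We claim that no nontrivial linear combination of these polynomials is identifiable. Only the two middle rows can have equal weight. Their types are equal only if $A$ and $B$ are separated, so the four types are distinct.

Given an identifiable nontrivial combination, take a row of largest weight among those with a nonzero coefficient. The component of the corresponding type is
$$w\,\Big\langle\sum_a\beta_aF_a,\ \theta^S\Big\rangle.$$
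Here the $\beta_a$ are the coefficients in that row, and $w$ is $1$ or the top part of $p_0$. The pair $(S,F_a)$ is either $(A,h(Y_a))$ or $(A^+,h(Y_a)\mathbb 1\{X=0\})$. Choose $a$ with $\beta_a\ne0$. It does not fit $S$, so its probes from Step 2 have an invisible factor $\varphi_D$. Lemma 4 and (5) give $\beta_a\gamma=0$, a contradiction. This proves the claim.

Now suppose that $L$ is identifiable. Then so is
$$p_0p_1L=\sum_a\big(c_{a,0}\,p_1J_{a,0}+c_{a,1}\,p_0J_{a,1}\big).$$
We rewrite each summand up to identifiable polynomials.

- If $a$ does not fit $A^+$, the summand equals
$$c_{a,0}J_{a,0}-(c_{a,0}+c_{a,1})\,p_0J_{a,0}+c_{a,1}\,p_0\mu_a.$$
Its last term is either in the table or identifiable.
- If $a$ fits $A^+$, then at least one value of $z$ gives no discordance, so at least one $J_{a,z}$ is identifiable. If both are, so is the summand. Otherwise let $J_{a,z}$ be the one that is not. By Theorem 3, $a$ does not fit $A$. The summand equals $c_{a,z}\,p_{1-z}\,\mu_a$ up to an identifiable polynomial, where $p_{1-z}$ is $p_0$ or $1-p_0$.

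The claim now forces $c_{a,0}=c_{a,1}=0$ in the first case and $c_{a,z}=0$ in the second. So every term of $L$ with a nonzero coefficient is identifiable. The converse is immediate.

**(b)** Here $h(Y_a)$ is a function of $r_A$ and $X$ is a function of $r_B$, so they are independent. Hence $L=\sum_a(c_{a,0}+c_{a,1})\mu_a$. The proof of the claim, using only the first row of the table, gives the result. ∎

### B.4 Proof of Proposition 2

*Necessity.* Take two positive models with binary terminal nodes $C',T'$ that have the same law of the record and different values of the target. Set $C=t/3$ if $C'=1$ and $C=3t$ otherwise. Set $T=2t/3$ if $T'=1$ and $T=2t$ otherwise. The continuous-time record is a function of the binary record, positivity is preserved, and $T_a>t$ exactly when $T'_a=0$. So the target is not identifiable. Small independent noises can be added if densities are required.

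*Sufficiency.* Write $T(v)$ and $C(v)$ for the two times at covariate input $v$. Read $\mathbb 1\{r_T(v_{\mathrm{pa}(T)})=0\}$ as $\mathbb 1\{T(v)>t\}$. Equations (4) and (6) remain valid, so it is enough to identify $q_D$ for recoverable $D$ not containing $C$.

Put $S^\circ=S\setminus\{C,T\}$. The recursion in Lemma 1, restricted to covariate indices $k$, identifies $q_{S^\circ}$ for every reachable $S$. This settles the case $T\notin D$.

If $T\in D$, follow a sequence of moves from $V$ to $D$. Every set $S$ in the sequence contains $T$, so only non-terminal nodes are deleted. Condition on the event $e^v_{S^\circ}=1$. If $C\in S$, let $\Lambda_S(v)$ be the conditional law of the censored observation formed from $T(v)$ and $C(v)$, followed up to time $t$. If $C\notin S$, let it be the conditional law of $T(v)$, followed up to time $t$. The law $\Lambda_V(v)$ is observed, and each move preserves identifiability:

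- Deleting a node $j$ with no child in $S$ mixes the laws $\Lambda_S(v)$ over $v_j$, with the known weights $q_{S^\circ}(v)/q_{S^\circ\setminus j}(v)$.
- Passing to a district $S'$ with $C\notin S\setminus S'$ leaves the law unchanged, by independence.
- Suppose we pass to a district $S'$ with $C\in S\setminus S'$. The conditioning event is the intersection of an event for $U_{S'}$ and an event for $U_{S\setminus S'}$. So $T(v)$ and $C(v)$ are conditionally independent, and $T(v)$ has the law $\Lambda_{S'}(v)$ up to time $t$. By positivity, both times exceed $t$ with positive conditional probability. The population Kaplan–Meier formula therefore recovers $\Lambda_{S'}(v)$ from $\Lambda_S(v)$.

Finally, $q_D(v)$ is $q_{D^\circ}(v)$ times the probability of surviving past $t$ under $\Lambda_D(v)$. ∎
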